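# Learning Smooth Populations of Parameters under Optional Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of an $s$-smooth binomial mixing density when the trial counts are heterogeneous because of *optional stopping*, and the stopping rule is unknown. For $s>1$ and densities bounded away from zero, we construct one estimator that is minimax up to a constant for *every* stopping rule, even against procedures that know the rule. We then find the minimax rate, including logarithmic factors, given a lower bound on the harmonic mean of the trial counts. With $n$ units, the rate for directly observed probabilities is guaranteed if and only if this bound is at least of order $n^{3/(2s+1)}$. The threshold for fixed counts, which follows from Lee and Kennedy (2026), is $n^{2/(2s+1)}$. Finally, we find the minimax rate among linear estimators, which include the kernel estimators of Lee, Baćak and Kennedy (2025). Their threshold is $n^{(s+2)/(2s+1)}$, so optimal estimation under an unknown rule must be nonlinear.

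## 1 Introduction

In a binomial mixture, each of $n$ units has its own success probability, and the aim is to learn the distribution of these probabilities from finitely many trials per unit. Tian et al. (2017) and Vinayak et al. (2019) obtained optimal Wasserstein rates for a common number of trials, and Ye and Bickel (2021) considered the mixing density. Lee, Baćak and Kennedy (2025) allowed higher smoothness and unequal trial counts, and bounded the error of kernel estimators through the *harmonic mean* of the counts. Lee and Kennedy (2026) then determined the pointwise minimax rate for both equal and unequal counts.

These results treat the counts as fixed. Often, however, counts differ because someone looked at the early outcomes: an experiment is abandoned for futility, or a player is benched after a poor start. Conditional on the number of trials, the number of successes then need not be binomial. The analyst usually has only the final counts and does not know the rule that produced them. What does a large harmonic mean guarantee in this situation?

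The likelihood does not depend on the stopping rule. Adusumilli et al. (2026), the closest work in this direction, use this fact to bound the regret of empirical Bayes rules in Gaussian experiments whose rescaled stopping times are bounded above and below. The *information* does depend on the rule, and for a pointwise target so does the right amount of smoothing. Other work lets the statistician design the sampling (Lee and Valiant, 2021; Liu, 2027) or makes the overall sample size a stopping time (Kirichenko and Grünwald, 2020). We know of no minimax theory for a smooth mixing density under an unknown rule.

In this paper, we first show that ignorance of the rule costs only a constant factor, uniformly over all rules and sample sizes. Stopping itself can cost much more. With fixed counts of harmonic mean $H$, binomial sampling contributes an error of order $H^{-s/2}$, up to logarithms. Under optional stopping, the sharp worst-case order is $H^{-s/3}$, and we determine the logarithmic factor as well.

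Further, we analyze *linear estimators*, which average prespecified functions of the observations. For them the corresponding term is exactly $H^{-s/(s+2)}$. No choice of kernel, deterministic bandwidth or centering can close this gap.

### 1.1 Setup & Notation

A unit has a latent probability $Q\sim p$. Given $Q$, its outcomes $Y_1,Y_2,\ldots$ are independent Bernoulli$(Q)$ variables with partial sums $S_t$. Let $V$ be an independent randomization variable and $\mathcal F_t=\sigma(V,Y_1,\ldots,Y_t)$. A *rule* $\rho$ specifies a stopping time $T\ge1$ for this filtration that is almost surely finite when $Q$ is uniform. We observe $n\ge2$ independent copies $Z_1,\ldots,Z_n$ of
$$Z=(X,T),\qquad X=S_T.$$
Through $V$, different units may follow different randomly assigned protocols.

Fix $s>1$, $L>1$, $p_{\min}\in(0,1)$ and $u\in(0,1)$. Our target is $p(u)$. Let $s_0$ be the largest integer strictly below $s$. Write $\|f\|_{C^s}$ for the maximum of $\|f^{(j)}\|_\infty$, $j\le s_0$, and the $(s-s_0)$-Hölder seminorm of $f^{(s_0)}$. On $[0,1]$, define
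$$\mathcal P=\Big\{p:\int p=1,\ p\ge p_{\min},\ \|p\|_{C^s}\le L\Big\},\qquad \mathcal B=\Big\{f:\int f=0,\ \|f\|_{C^s}\le1\Big\}.$$
Then $1+\epsilon_0\mathcal B\subset\mathcal P\subset1+L\mathcal B$, where $\epsilon_0=\min(L-1,1-p_{\min})$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $(s,L,p_{\min},u)$. In particular, they never depend on the rule.

We write $\mathbb E_p$ for expectation under $(p,\rho)$, and $\mathbb E_0$, $\mathbb P_0$ when $p\equiv1$. For $z=(x,t)$, let $\beta_z$ be the Beta$(x+1,t-x+1)$ density and put $A_zf=\int f\beta_z$. Given $Q=q$, any $\mathcal F_t$-event contained in $\{S_t=x\}$ has probability proportional to $q^x(1-q)^{t-x}$. Hence $\mathbb E_0\{f(Q)\mid\mathcal F_T\}=A_Zf$, and the likelihood ratio of $p$ to the uniform density on $\mathcal F_T$ is $A_Zp$. It follows that
$$\mathbb E_p\frac{A_Zf}{A_Zp}=\int f,\qquad \|f\|_\rho^2:=\mathbb E_0(A_Zf)^2\le\int f^2.\tag{1}$$
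For $H\ge1$, the model with population harmonic mean at least $H$ is
$$\mathcal M(H)=\{(p,\rho):p\in\mathcal P,\ \mathbb E_p(1/T)\le1/H\}.$$

**Paper outline.** Section 2 gives the estimator and the minimax rates, Section 3 treats linear estimators, and Section 4 concludes. Proofs are in Appendix A.

## 2 Main Theoretical Results

Following Donoho and Liu (1991), we measure the difficulty of a rule by the modulus of continuity
$$\omega_n(\rho)=\sup\{f(u):f\in\mathcal B,\ n\|f\|_\rho^2\le1\}.$$
We first attain this modulus without knowing $\rho$, and then compute its worst case.

### 2.1 Error Bounds under an Unknown Rule

Let $\alpha=\{1+\min(s,3/2)\}/2>1$. Let $\mathcal G$ be the Hilbert space of functions $f(q)=\sum_{j\ge1}f_j\sqrt2\cos(\pi jq)$ with $\|f\|_{\mathcal G}^2=\sum_j j^{2\alpha}f_j^2<\infty$. The leverage of an observation $z$ in a penalized likelihood fit to $m$ units is
$$v(z)=\sup\bigg\{\Big(\frac{A_zf}{A_zp}\Big)^2:\ f\in\mathcal G,\ m\,\mathbb E_p\Big(\frac{A_Zf}{A_Zp}\Big)^2+\|f\|_{\mathcal G}^2\le1\bigg\}.$$
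Our first lemma controls it with no assumption on the rule.

**Lemma 1 (Bound on leverage).** *Let $\gamma=1/(2\alpha-1)<1$. For all $p\in\mathcal P$, all rules, all $m\ge1$ and all $\epsilon>0$,*
$$m\,\mathbb E_p\big[v(Z)\min\{v(Z),\epsilon\}\big]\lesssim\epsilon^{1-\gamma}.$$
*Moreover, $\sup_zv(z)\lesssim1$ and $m\,\mathbb E_p\,v(Z)^2\lesssim1$.*

The lemma will show that a lightly penalized pilot estimates $A_Zp$ at rate $m^{-1/4}$ in fourth mean, whatever the rule. This is the accuracy needed for a one-step correction, and it holds even when $p$ is not identified.

We now define the estimator. Put $m=\lfloor n/2\rfloor$ and $A_i=A_{Z_i}$. Let $\psi$ be the $C^2$ function on $\mathbb R$ that equals $\log$ on $[p_{\min},L]$ and is quadratic on either side of that interval. The pilot $1+\hat f$ and its observed information are given by
$$\hat f=\arg\max_{f\in\mathcal G}\Big\{\sum_{i\le m}\psi(1+A_if)-\tfrac12\|f\|_{\mathcal G}^2\Big\},\qquad \hat I(g,f)=-\sum_{i\le m}\psi''(1+A_i\hat f)\,A_ig\,A_if.\tag{2}$$
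Next, we choose a direction that balances worst-case bias against variance:
$$\hat g=\arg\min_{g\in\mathcal G}\Big[\sup_{f\in\mathcal B}\{f(u)-\hat I(g,f)\}^2+\hat I(g,g)+\|g\|_{\mathcal G}^2\Big].\tag{3}$$
The objectives are continuous, and are strongly concave and strongly convex respectively, so both solutions exist and are unique. Finally, we evaluate the score in this direction on the second half of the sample:
$$\hat p(u)=1+\hat I(\hat g,\hat f)+\sum_{i=m+1}^{2m}\psi'(1+A_i\hat f)\,A_i\hat g.\tag{4}$$

**Theorem 1.** *For every $n\ge2$ and every rule $\rho$, the estimator (4) satisfies*
$$\sup_{p\in\mathcal P}\mathbb E_p|\hat p(u)-p(u)|\ \lesssim\ \omega_n(\rho)\ \lesssim\ \inf_{\hat\theta}\sup_{p\in\mathcal P}\mathbb E_p|\hat\theta-p(u)|.$$
*The infimum includes estimators that know $\rho$ and see every outcome up to stopping.*

Step (3) adapts the minimax affine weights of Donoho (1994). Such weights have been combined with pilot estimates by Hirshberg and Wager (2021) in regression and by Ignatiadis and Wager (2022) in empirical Bayes problems. Linearizing a penalized likelihood is also classical (Cox and O'Sullivan, 1990). What is new is the uniformity over stopping rules, which comes from Lemma 1.

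### 2.2 Minimax Rates in Terms of the Harmonic Mean

A large harmonic mean says that few units stop early, but it does not say *which* ones. At time $t$, the units that have already stopped may be exactly those with $S_t/t$ near $u$. The next lemma shows how much missing mass can be tolerated, wherever it lies.

**Lemma 2 (Inversion with missing cells).** *There are constants $\lambda_0\ge1$ and $c_1,C>0$ with the following property. Let $k,t$ be positive integers, set $\lambda=k^2/t$, and assume that*

1. *$\lambda_0\le\lambda\le c_1k$, and*
2. *$\mathbb P_0(T<t)\le k/(4t)$.*

*Then every $f\in\mathcal B$ satisfies*
$$|f(u)|\lesssim k^{-s}+e^{C\lambda}\sqrt k\,\|f\|_\rho.$$

The idea is that, on the logit scale, the numbers $A_{x,t}f$ are normalized values of a Laplace transform at equally spaced real points. We interpolate from the points that survive stopping to the imaginary axis, and then apply Fourier inversion. For an earlier use of complex analysis to bound a modulus in a mixture problem, see Polyanskiy et al. (2017).

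**Theorem 2.** *Let $\ell=\log\big(e+n/H^{(2s+1)/3}\big)$. For all $n\ge2$ and $H\ge1$,*
$$\inf_{\hat\theta}\sup_{(p,\rho)\in\mathcal M(H)}\mathbb E_p|\hat\theta-p(u)|\ \asymp\ n^{-s/(2s+1)}+(H\ell^2)^{-s/3}+H^{-s}.$$
*The estimator (4), which does not use $H$, attains this rate. The lower bound holds even when the rule is known.*

**Effect of stopping for futility.** The exponent $1/3$ has a simple explanation. Resolving $p$ at scale $h$ takes about $h^{-2}$ trials per unit. Slightly fewer trials suffice to locate the units within a few multiples of $h$ from $u$. These make up a fraction of order $h$ of the population, so stopping them adds only about $h\cdot h^2$ to $\mathbb E(1/T)$.

The rule behind the middle term does exactly this. It takes one interim look and stops if the running proportion is close to $u$. When $u$ is a null value, this is an ordinary two-sided futility rule (Jennison and Turnbull, 2000).

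### 2.3 Oracle Minimax Estimation

As in Lee, Baćak and Kennedy (2025), we call $n^{-s/(2s+1)}$ the *oracle rate*, since it is optimal when the $Q_i$ are observed. Comparing the three terms of Theorem 2 gives the following.

**Corollary 1.** *The minimax risk over $\mathcal M(H)$ is of order*
$$\begin{cases}H^{-s},&H\le\log n,\\ (H\ell^2)^{-s/3},&\log n<H<n^{3/(2s+1)},\\ n^{-s/(2s+1)},&H\ge n^{3/(2s+1)}.\end{cases}$$
*In particular, the oracle rate is attainable if and only if $H\gtrsim n^{3/(2s+1)}$.*

For a common fixed count $H$, Lee and Kennedy (2026) obtain the same first and last rates. Their middle rate is $[H\{1+\log(n/H^{s+1/2})\}]^{-s/2}$, and it ends at $H=n^{2/(2s+1)}$. Equal counts are the worst fixed design with harmonic mean $H$, up to constants, because at least half of the units in any such design have at least $H/2$ trials.

Thus optional stopping leaves the identification barrier $H^{-s}$ unchanged, but raises the oracle threshold to the power $3/2$.

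## 3 Linear Estimators

Call an estimator *linear* if it equals $n^{-1}\sum_ig_i(X_i,T_i)$ for deterministic functions $g_i$, which may depend on $n$ and $H$. Kernel estimators with a deterministic bandwidth are linear, whether they use $X_i/T_i$ or the centered proportions $(X_i+1)/(T_i+2)$ of Lee, Baćak and Kennedy (2025).

The centered estimator evaluates the kernel at the mean of $\beta_{Z_i}$. Consider averaging the kernel over $\beta_{Z_i}$ instead:
$$\hat p_h(u)=\frac1n\sum_{i=1}^nA_iK_h,\qquad K_h(q)=\frac1hK\Big(\frac{q-u}h\Big).\tag{5}$$
Here $K$ is a fixed Lipschitz function on $\mathbb R$, supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,s_0$. This is one step of the iteration of Lucy (1974) from the uniform density, followed by smoothing.

**Theorem 3.** *For all $n\ge2$ and $H\ge1$,*
$$\inf_{\hat\theta\ \mathrm{linear}}\ \sup_{(p,\rho)\in\mathcal M(H)}\mathbb E_p|\hat\theta-p(u)|\ \asymp\ n^{-s/(2s+1)}+H^{-s/(s+2)}.$$
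*The estimator (5) attains this rate with $h=\min(u,1-u)\max\{n^{-1/(2s+1)},H^{-1/(s+2)}\}$.*

The obstruction is that the law of $Z$ is bilinear in the density and the rule. A signed combination of four laws whose targets cancel can reproduce exactly the effect of changing $p(u)$. The resulting bias persists however large $n$ is.

The table summarizes the sharp requirements for the oracle rate.

| Trial counts | Estimators | Required order of $H$ |
|---|---|---|
| Fixed (Lee and Kennedy, 2026) | All | $n^{2/(2s+1)}$ |
| Optional stopping, rule known or unknown | All | $n^{3/(2s+1)}$ |
| Optional stopping, rule unknown | Linear | $n^{(s+2)/(2s+1)}$ |

As $s$ grows, the first two exponents tend to zero, while the last stays above $1/2$.

## 4 Conclusion

We have determined what the harmonic mean of the trial counts guarantees when those counts depend on the outcomes. The guarantee is polynomially weaker than for fixed counts. Not knowing the rule causes no further loss in rate, provided that the estimator may be nonlinear.

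Our results assume a known smoothness $s>1$, a density bounded away from zero, and independent, identically distributed units. We do not know whether Theorem 1 extends to $s\le1$, where the integral in the proof of Lemma 1 diverges. Another open question is how well a density difference that is smoother than either density can be estimated when the two groups follow different unknown rules.

## Appendix A. Proof of Main Results

In A.1 and A.2, $\mathbb E=\mathbb E_p$, and unmarked inner products and norms refer to $\mathcal G$ or to operators on it. We use two facts about this space.

First, by Cauchy–Schwarz, for every $J\ge0$,
$$\|f\|_\infty\lesssim(J+1)^{-(\alpha-1/2)}\|f\|\quad\text{whenever }f_1=\cdots=f_J=0.\tag{6}$$

Second, $\mathcal B$ is bounded in $\mathcal G$. Indeed, integration by parts shows that $-\pi jf_j$ are the sine coefficients of $f'$. For $f\in\mathcal B$, the odd periodic extension of $f'$ has $L_2$ modulus of continuity $O(h^{\min(s-1,1/2)})$. It is therefore bounded in the periodic Sobolev space of order $\alpha-1<\min(s-1,1/2)$.

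### A.1 Proof of Lemma 1

Let $a(z)\in\mathcal G$ represent the functional $f\mapsto A_zf/A_zp$. Define
$$\Omega=m\,\mathbb E\{a(Z)\otimes a(Z)\},\qquad b(z)=(\Omega+I)^{-1/2}a(z).$$
Then $v(z)=\|b(z)\|^2$, which is bounded by (6) with $J=0$.

For $y>0$, let $E=\{v(Z)>y\}$ and $\Omega_E=m\,\mathbb E\{1_E\,a(Z)\otimes a(Z)\}\preceq\Omega$. Let $\Pi_J$ project onto the first $J$ cosines. The eigenvalues of $\Omega_E$ after the largest $J$ sum to at most $\operatorname{tr}\{(I-\Pi_J)\Omega_E\}$. Hence, by (6),
$$m\,\mathbb E(v1_E)=\operatorname{tr}\{\Omega_E(\Omega+I)^{-1}\}\le\operatorname{tr}\{\Omega_E(\Omega_E+I)^{-1}\}\le J+C(J+1)^{-1/\gamma}\,m\,\mathbb P(E).$$
Take $J=\lfloor(2C/y)^\gamma\rfloor$. Since $y\,\mathbb P(E)\le\mathbb E(v1_E)$, the last term is at most half of the left side. Thus
$$m\,\mathbb E[v\,1\{v>y\}]\lesssim y^{-\gamma}.$$
Integrating over $y\in(0,\epsilon)$ proves the first claim. Taking $\epsilon=\sup_zv(z)$ proves the last. ∎

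### A.2 Proof of Theorem 1

**Lower bound.** Let $f\in\mathcal B$ satisfy $n\|f\|_\rho^2\le1$. The $\chi^2$ divergence of the law of a full stopped record under $1+\epsilon_0f$ from its law under the uniform density is $\epsilon_0^2\|f\|_\rho^2$. For $n$ records it is at most $e-1$. The two-point method (Tsybakov, 2008, Theorem 2.2) gives a risk $\gtrsim f(u)$.

**Upper bound.** Write $O_*(1)$ for a random variable whose $r$-th absolute moment, for every $r$, is bounded in terms of $r$ and $(s,L,p_{\min},u)$ only. This class is closed under sums and products. In bounds that hold for all $g\in\mathcal G$, the $O_*(1)$ factor does not depend on $g$.

We use two standard inequalities, for $r\ge2$ and values in a separable Hilbert space. If $\xi_i$ are independent and centered with $\|\xi_i\|\le B$, then (Pinelis, 1994)
$$\Big(\mathbb E\big\|\textstyle\sum_i\xi_i\big\|^r\Big)^{1/r}\le C_r\Big\{\big(\textstyle\sum_i\mathbb E\|\xi_i\|^2\big)^{1/2}+B\Big\}.\tag{7}$$
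If $F$ is bounded and $(Z_i')$ is an independent copy of $(Z_i)$, then (de la Peña, 1992)
$$\mathbb E\big\|\textstyle\sum_{i\ne j}F(Z_i,Z_j)\big\|^r\le C_r\,\mathbb E\big\|\textstyle\sum_{i\ne j}F(Z_i,Z_j')\big\|^r.\tag{8}$$

Sums below run over $i\le m$. Put $a_i=a(Z_i)$ and $b_i=b(Z_i)$. Elements of $\mathcal G$ integrate to zero, so (1) and Lemma 1 give
$$\mathbb Eb_1=0,\qquad\|b_1\|\lesssim1,\qquad m\,\mathbb E(b_1\otimes b_1)\preceq I,\qquad m\,\mathbb E\|b_1\|^4\lesssim1.\tag{9}$$
Define
$$\hat\Omega=\sum_ia_i\otimes a_i,\qquad D_i=b_i\otimes b_i-\mathbb E(b_1\otimes b_1),\qquad D=\sum_iD_i,\qquad G=\sum_ib_i.$$
With $\mathbb E_Z$ denoting integration over a fresh observation, set
$$\|g\|_\Omega^2=\langle g,(\Omega+I)g\rangle,\qquad\|g\|_{(4)}^4=\sum_i(A_ig)^4+m\,\mathbb E_Z(A_Zg)^4.$$

*Step 1: empirical and population norms.* By (7) and (9), the Hilbert–Schmidt norm $\|D\|_{\rm HS}$ is $O_*(1)$. Since $\|g\|_\infty\lesssim\|g\|_\Omega$, it follows that
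$$\sum_i(A_ig)^2+m\,\mathbb E_Z(A_Zg)^2+\|g\|_{(4)}^2\le O_*(1)\|g\|_\Omega^2\quad\text{for all }g\in\mathcal G.\tag{10}$$

Let $\Gamma$ be the smallest number at least one with $\Omega+I\preceq\Gamma(\hat\Omega+I)$. We claim that $\Gamma=O_*(1)$. For $\tau\ge1$, put
$$D^\tau=(\Omega+\tau I)^{-1/2}(\hat\Omega-\Omega)(\Omega+\tau I)^{-1/2}.$$
We have $\|(\Omega+\tau I)^{-1/2}a(z)\|^2\le\min\{v(z),C/\tau\}$. Lemma 1 and (7) therefore give $\mathbb E\|D^\tau\|_{\rm HS}^r\le C_r\tau^{-r(1-\gamma)/2}$. When $\|D^\tau\|\le1/2$,
$$\Omega+I\preceq\Omega+\tau I\preceq2(\hat\Omega+\tau I)\preceq2\tau(\hat\Omega+I).$$
Thus $\mathbb P(\Gamma>2\tau)\le C_r\tau^{-r(1-\gamma)/2}$ for every $r$, which proves the claim.

*Step 2: the linearized pilot.* Let $\delta=(\Omega+I)^{-1}\sum_ia_i$. We show that
$$\|\delta\|_{(4)}=O_*(1),\qquad|\langle(\hat\Omega-\Omega)\delta,g\rangle|\le O_*(1)\|g\|_\Omega.\tag{11}$$

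Note that $|A_z\delta|\le L|\langle b(z),G\rangle|$. Fix an integer $r$ and indices $i_1,\ldots,i_r$, and condition on the corresponding observations. These contribute at most $Cr$ to $\|G\|$. By (7) and (9), the conditional $L_{4r}$ norm of $\langle b_{i_j},G\rangle$ is at most $C_r\|b_{i_j}\|$. Expanding the $r$-th power and applying Hölder's inequality conditionally gives
$$\mathbb E\Big(\sum_i\langle b_i,G\rangle^4\Big)^r\le C_r\,\mathbb E\Big(\sum_i\|b_i\|^4\Big)^r\le C_r'.$$
For fixed $z$, the $L_{4r}$ norm of $\langle b(z),G\rangle$ is likewise at most $C_r\|b(z)\|$. Minkowski's inequality and (9) give $m\,\mathbb E_Z\langle b(Z),G\rangle^4=O_*(1)$. This proves the first part of (11).

For the second part, it suffices to show that $\|DG\|=O_*(1)$. The diagonal sum $\sum_iD_ib_i$ has mean $m\,\mathbb E(\|b_1\|^2b_1)$. Its inner product with a unit vector $g$ is at most
$$(m\,\mathbb E\|b_1\|^4)^{1/2}(m\,\mathbb E\langle b_1,g\rangle^2)^{1/2}\lesssim1.$$
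The centered diagonal sum has norm $O_*(1)$ by (7).

By (8), the off-diagonal sum may be replaced by $D\sum_jb_j'-\sum_iD_ib_i'$, where $b_j'=b(Z_j')$. The second term has norm $O_*(1)$ by (7). Given $D$, the first term is a sum of independent centered vectors, each of norm at most $C\|D\|$, with total variance at most $\|D\|_{\rm HS}^2$. Another application of (7) completes the proof of (11).

*Step 3: the pilot.* Let $f_0=p-1$, so that $\|f_0\|\lesssim1$. Since $\psi''$ is Lipschitz and $A_zp\in[p_{\min},L]$,
$$\psi'(A_zp+y)=\frac1{A_zp}-\frac y{(A_zp)^2}+O(y^2)\quad\text{for all }y\in\mathbb R.\tag{12}$$
Write $\Phi$ for the objective in (2). Using $\sum_ia_i=(\Omega+I)\delta$, its derivative in direction $g$ satisfies
$$\Phi'(f_0+\delta)g=\langle(\Omega-\hat\Omega)\delta,g\rangle-\langle f_0,g\rangle+O\Big\{\sum_i(A_i\delta)^2|A_ig|\Big\}.$$
By (10), (11) and Cauchy–Schwarz, this is at most $O_*(1)\|g\|_\Omega$ in absolute value.

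Let $R=\hat f-f_0-\delta$. Since $\Phi'(\hat f)=0$ and $-\psi''\ge L^{-2}$,
$$\Phi'(f_0+\delta)R\gtrsim\langle R,(\hat\Omega+I)R\rangle\ge\|R\|_\Omega^2/\Gamma.$$
Hence $\|R\|_\Omega=O_*(1)$. By (10) and the bound on $D$, both parts of (11) remain true with $\delta$ replaced by the full error $\hat e=\hat f-f_0$. Also,
$$|\hat I(g,\hat e)-\langle\hat\Omega\hat e,g\rangle|\lesssim\sum_i(A_i\hat e)^2|A_ig|.$$
We conclude that
$$\|\hat e\|_{(4)}=O_*(1),\qquad|\hat I(g,\hat e)-\langle\Omega\hat e,g\rangle|\le O_*(1)\|g\|_\Omega\quad\text{for all }g\in\mathcal G.\tag{13}$$

*Step 4: the direction.* Let $\hat\omega=\sup\{f(u):f\in\mathcal B,\ \hat I(f,f)\le1\}>0$. The form $\hat I(f,f)$ is comparable to $\langle f,\hat\Omega f\rangle$. Every $f$ in this supremum therefore has $m\|f\|_\rho^2\lesssim\|f\|_\Omega^2\lesssim\Gamma$. Rescaling $f$ and using $n\le3m$ gives $\hat\omega\lesssim\Gamma^{1/2}\omega_n(\rho)$.

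The set $\mathcal B$ is convex, symmetric and compact in the sup norm. Let $f^*$ maximize $f(u)-\hat\omega\hat I(f,f)/2$ over it. The first-order condition is
$$f(u)-\hat\omega\hat I(f^*,f)\le f^*(u)-\hat\omega\hat I(f^*,f^*)\quad\text{for all }f\in\mathcal B.\tag{14}$$
Taking $f=0$ and using the definition of $\hat\omega$, we obtain
$$\hat\omega\hat I(f^*,f^*)\le f^*(u)\le\hat\omega\max\{1,\hat I(f^*,f^*)^{1/2}\}.$$
Thus $\hat I(f^*,f^*)\le1$ and $f^*(u)\le\hat\omega$. By (14) and symmetry, the objective in (3) is $\lesssim\hat\omega^2$ at $g=\hat\omega f^*$, and hence also at $\hat g$. Therefore
$$|\hat I(\hat g,f_0)-f_0(u)|+\|\hat g\|_\Omega\lesssim\Gamma^{1/2}\hat\omega\le O_*(1)\,\omega_n(\rho).\tag{15}$$

*Step 5: bias and variance.* Condition on the first $m$ observations. By (1) and (12), the last sum in (4) has mean
$$-\langle\Omega\hat e,\hat g\rangle+O\{m\,\mathbb E_Z(A_Z\hat e)^2|A_Z\hat g|\}=-\hat I(\hat g,\hat e)+O_*(1)\|\hat g\|_\Omega,$$
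where we used (10) and (13). The conditional mean of $\hat p(u)$ is thus $1+\hat I(\hat g,f_0)+O_*(1)\|\hat g\|_\Omega$. By (15), this equals $p(u)+O_*(1)\omega_n(\rho)$.

Since $\psi'$ is Lipschitz, the conditional variance is at most a constant times
$$m\,\mathbb E_Z\big[\{1+(A_Z\hat e)^2\}(A_Z\hat g)^2\big]\lesssim\|\hat g\|_\Omega^2+\|\hat e\|_{(4)}^2\|\hat g\|_{(4)}^2\le O_*(1)\,\omega_n(\rho)^2.$$
Taking expectations gives $\mathbb E\{\hat p(u)-p(u)\}^2\lesssim\omega_n(\rho)^2$. ∎

### A.3 Proof of Lemma 2

The constants below do not depend on $\lambda_0\ge1$, nor on $c_1$ once it is small enough. Note that $k/t=\lambda/k\le c_1$.

*Step 1: surviving cells.* Call $x\in\{0,\ldots,t\}$ *good* if $\mathbb P_0(T\ge t\mid S_t=x)\ge1/2$. Under $\mathbb P_0$, the sum $S_t$ is uniform on $\{0,\ldots,t\}$. By condition 2, at most $2(t+1)\mathbb P_0(T<t)\le k$ values fail to be good.

On $\{T\ge t\}$ we have $\mathbb E_0(A_Zf\mid\mathcal F_t)=A_{S_t,t}f$. Jensen's inequality gives
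$$\sum_{x\ \rm good}(A_{x,t}f)^2\le2(t+1)\|f\|_\rho^2.\tag{16}$$

*Step 2: a Laplace transform.* For $\theta\in\mathbb R$, define
$$q(\theta)=\frac{ue^\theta}{1-u+ue^\theta},\qquad\kappa(\theta)=\log(1-u+ue^\theta)-u\theta,\qquad W(\theta)=e^{-(t+2)\kappa(\theta)}.$$
Since $\kappa(0)=\kappa'(0)=0$ and $\kappa''=q(1-q)$, there is $c>0$ with $2c\min(\theta^2,|\theta|)\le\kappa(\theta)\le\theta^2/8$.

Put $\phi=f\circ q$, which has bounded $C^s$ norm on $\mathbb R$, and let
$$M=k^{-s}+\sup_{|\theta|\le1/k}|\phi(\theta)|.$$
The Taylor polynomial of $\phi$ at zero of degree $s_0$ has remainder $O(|\theta|^s)$, so it is $O(M)$ on $[-1/k,1/k]$. Equivalence of norms on polynomials of degree $s_0$ then gives
$$|\phi(\theta)|\lesssim M(1+k|\theta|)^s\quad\text{for all }\theta.\tag{17}$$

Let $F(\xi)=\int\phi(\theta)W(\theta)e^{\xi\theta}d\theta$. If $c_1\le c/7$, then for complex $|\xi|\le7k$,
$$|e^{\xi\theta}|W(\theta)\le e^{C\lambda}\exp\{-ct\min(\theta^2,|\theta|)\}.$$
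Thus $F$ is analytic on a neighborhood of this disc.

At $\xi_x=x+1-(t+2)u$, the function $W(\theta)e^{\xi_x\theta}$ is proportional to $q^{x+1}(1-q)^{t-x+1}$. Since $dq=q(1-q)d\theta$,
$$F(\xi_x)=A_{x,t}f\cdot\int W(\theta)e^{\xi_x\theta}d\theta.$$
Using (17) and $t^{-1/2}=\sqrt\lambda/k$, we obtain a constant $C_1$ such that
$$k\sup_{|\xi|\le7k}|F(\xi)|\lesssim e^{C_1\lambda}M,\qquad k|F(\xi_x)|\lesssim e^{C_1\lambda}|A_{x,t}f|\quad\text{if }|\xi_x|\le k.\tag{18}$$

*Step 3: interpolation.* At least $2k$ integers $x$ satisfy $|\xi_x|\le k$. For small $c_1$ they all lie in $[0,t]$, so at least $k$ of them are good.

Put $d=\lceil(C_1+1)\lambda\rceil$, which is at most $k$ for small $c_1$, and $j=\lfloor k/d\rfloor\ge k/(2d)$. List $dj$ of these good values in increasing order, and split the list into $j$ classes by position modulo $j$. Each class has $d$ elements, spaced at least $j$ apart. By (16), one class satisfies
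$$\max_x(A_{x,t}f)^2\le\frac{2(t+1)}j\|f\|_\rho^2\lesssim k\|f\|_\rho^2.$$

Interpolate $F$ at the $d$ points $\xi_x$ of this class. For $|\xi|\le k$, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=1}^d\frac{(2k/j)^{d-1}}{(i-1)!(d-i)!}\le\frac{(8d)^{d-1}}{(d-1)!}\le(8e)^d.$$
By Hermite's formula, the interpolation error is
$$\bigg|\frac1{2\pi i}\oint_{|\zeta|=7k}\frac{F(\zeta)}{\zeta-\xi}\prod_x\frac{\xi-\xi_x}{\zeta-\xi_x}\,d\zeta\bigg|\le\frac76\,3^{-d}\sup_{|\zeta|=7k}|F(\zeta)|.$$
Together with (18) and the choice of $d$, these bounds give
$$k\sup_{|\xi|\le k}|F(\xi)|\lesssim e^{C\lambda}\sqrt k\,\|f\|_\rho+e^{-\lambda}M.\tag{19}$$

*Step 4: Fourier inversion.* Let $\chi$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Set $\chi_k(\theta)=k\chi(k\theta)$. On $|\theta|\le1/k$, write
$$\phi=(\phi-\chi_k*\phi)+\chi_k*\{\phi(1-W)\}+\chi_k*(\phi W).$$
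The first term is $O(k^{-s})$, because $\chi$ has integral one and all its higher moments vanish. The second is $O(Mt/k^2)=O(M/\lambda)$, by (17) and $0\le1-W\lesssim t\theta^2$. The Fourier transform of $\phi W$ is the restriction of $F$ to the imaginary axis, so the third term is bounded by a constant times the left side of (19). Hence
$$M\lesssim k^{-s}+e^{C\lambda}\sqrt k\,\|f\|_\rho+(\lambda^{-1}+e^{-\lambda})M.$$
Choose $\lambda_0$ large enough to absorb the last term. Since $|f(u)|\le M$, the lemma follows. ∎

### A.4 Proof of Theorem 2

Write $y=n/H^{(2s+1)/3}$, so that $e^\ell=e+y$.

**Upper bound.** Let $k_*=\min\{n^{1/(2s+1)},(H\ell^2)^{1/3},H\}$. By Theorem 1, it suffices to show that $\omega_n(\rho)\lesssim k_*^{-s}$ whenever $(p,\rho)\in\mathcal M(H)$.

For a small constant $\epsilon>0$, set
$$k=\lfloor\epsilon k_*\rfloor,\qquad t=\Big\lfloor\min\Big\{k^2/\lambda_0,\ \tfrac12\sqrt{p_{\min}kH}\Big\}\Big\rfloor.$$
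Since $\omega_n\le1$, we may assume that $k_*$ exceeds a large constant depending on $\epsilon$. Markov's inequality and $p\ge p_{\min}$ give
$$\mathbb P_0(T<t)\le\frac t{p_{\min}H}\le\frac k{4t}.$$
Moreover,
$$\lambda_0\le\lambda\le\max\Big\{2\lambda_0,\ \frac{4k^{3/2}}{\sqrt{p_{\min}H}}\Big\},\qquad\frac{k^{3/2}}{\sqrt H}\le\min\{\epsilon^{1/2}k,\ \epsilon^{3/2}\ell\}.$$
For small $\epsilon$, Lemma 2 therefore applies and yields
$$\omega_n(\rho)\lesssim k^{-s}+e^{\ell/4}\sqrt{k/n}.$$
It remains to check that $e^{\ell/2}k^{2s+1}\lesssim n$. If $y\le1$, then $\ell\le2$ and $k^{2s+1}\le n$. If $y>1$, then
$$e^{\ell/2}k^{2s+1}\le e^{\ell/2}\ell^{2(2s+1)/3}\,n/y\lesssim n.$$

**Lower bound.** By Theorem 1, it suffices to bound $\omega_n(\rho)$ from below for rules with $(p,\rho)\in\mathcal M(H)$ for every $p\in\mathcal P$.

Fix a smooth function $0\le\eta\le1$, supported in $(-1/2,1/2)$, with $\eta(0)=1$. We use the classical finite-difference device for matching moments. For an integer $d\ge1$ and $k>0$, let
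$$f(q)=ck^{-s}\binom{2d}d^{-1}\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}\eta\{k(q-u)-j\},\qquad w=\frac{2d}k.$$
We always require $w\le w_0$, for a small constant $w_0\le\min(u,1-u)/8$. The bumps have disjoint supports, and the ratios of binomial coefficients are at most one. Thus, for small $c$:

- $f\in\mathcal B$, and $f$ is supported in $[u-w,u+w]$;
- $f(u)=\|f\|_\infty=ck^{-s}$;
- $f$ is orthogonal to all polynomials of degree below $2d$.

*The first and third terms.* Take $T\equiv\lceil H\rceil$. With $d=1$ and $k=Cn^{1/(2s+1)}$ for large $C$, (1) gives $n\|f\|_\rho^2\le1$. With $d=\lceil H\rceil$ and $k=2d/w_0$, orthogonality gives $\|f\|_\rho=0$. Hence $\omega_n(\rho)\gtrsim n^{-s/(2s+1)}+H^{-s}$.

*The middle term.* We may assume $\ell\le H$, since otherwise the third term dominates. Consider the rule that stops at time $t$ if $|S_t/t-u|\le2w$, and otherwise stops at time $t+\lceil2H\rceil$.

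Suppose that $\mu=x/t$ satisfies $|\mu-u|\le2w$. On the complex disc $|\zeta-u|\le2w$, the function $\mu\log\zeta+(1-\mu)\log(1-\zeta)$ has bounded second derivative, and its derivative vanishes at $\mu$. Stirling's formula gives $\beta_{x,t}(\mu)\lesssim\sqrt t$. Therefore
$$|\beta_{x,t}(\zeta)|\lesssim\sqrt t\,e^{C_2tw^2}$$
on this disc, where $C_2\ge1$ depends only on $u$.

Put $c_2=(\log2)/C_2$, require $w_0^2\le c_2$, and choose $t=\lfloor c_2d/w^2\rfloor$. Then $c_2d/2\le tw^2\le c_2d$. By Cauchy's estimates, the Taylor polynomial of $\beta_{x,t}$ at $u$ of degree $2d-1$ has error $\lesssim\sqrt t\,2^d4^{-d}$ on $[u-w,u+w]$. Orthogonality now gives
$$|A_{x,t}f|\lesssim k^{-s}w\sqrt t\,2^{-d}\lesssim k^{-s}\sqrt d\,2^{-d}.$$
The probability of stopping early is $\mathbb P_0(T=t)\le4w+1/t\lesssim w$.

For units that continue, Jensen's and Hoeffding's inequalities give
$$\mathbb E_0[(A_Zf)^21\{T>t\}]\le\int f(q)^2\,\mathbb P(T>t\mid Q=q)\,dq\lesssim k^{-2s}we^{-2tw^2}.$$
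Combining the two cases, and using $p\le L$, we have for all $p\in\mathcal P$
$$\|f\|_\rho^2\lesssim k^{-2s-1}e^{-c_2d/2},\qquad\mathbb E_p(1/T)\le\frac1{2H}+\frac{Cw}t\le\frac1{2H}+\frac{C'd^2}{k^3}.$$

Choose $d=\lceil2\ell/c_2\rceil$ and $k=C_3(Hd^2)^{1/3}$. Since $\ell\le H$, we have $w\lesssim1/C_3$. Also $n\|f\|_\rho^2\lesssim C_3^{-2s-1}ye^{-\ell}$. A large constant $C_3$ therefore ensures that $w\le w_0$, $\mathbb E_p(1/T)\le1/H$ and $n\|f\|_\rho^2\le1$. It follows that $\omega_n(\rho)\ge ck^{-s}\asymp(H\ell^2)^{-s/3}$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** We have
$$\mathbb E_p\,\hat p_h(u)=\mathbb E_0(A_ZK_h\,A_Zp)=\int K_hp-\mathbb E_0\operatorname{Cov}_0\{K_h(Q),p(Q)\mid Z\}.$$
The Lipschitz constants of $K_h$ and $p$ are $O(h^{-2})$ and at most $L$, respectively. The variance of $\beta_{x,t}$ is at most $1/\{4(t+3)\}$. Hence the conditional covariance is $O(h^{-2}/T)$, and
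$$|\mathbb E_p\,\hat p_h(u)-p(u)|\lesssim h^s+\frac1{h^2H}.$$
By (1), the variance of $\hat p_h(u)$ is at most $Ln^{-1}\int K_h^2\lesssim1/(nh)$. The stated bandwidth gives the result.

**Lower bound.** The term $n^{-s/(2s+1)}$ follows from Theorem 2. For the other term, let a linear estimator have maximal risk $r$, and put $g=n^{-1}\sum_ig_i$. Then
$$|\mathbb E_p\,g(Z)-p(u)|\le r\quad\text{for all }(p,\rho)\in\mathcal M(H)\text{ with }T\text{ bounded}.\tag{20}$$

Take integers $N>t$ and a function $a:\{0,\ldots,t\}\to[0,1]$. Let $P(p,a)$ be the law of $Z$ when we stop at time $t$ with probability $a(S_t)$, and otherwise at time $N$. Its masses at $(x,t)$ and $(j,N)$ are
$$\frac{a(x)A_{x,t}p}{t+1}\qquad\text{and}\qquad\frac{\{1-\bar a(j)\}A_{j,N}p}{N+1},$$
where $\bar a(j)=\mathbb E_0\{a(S_t)\mid S_N=j\}$ is a hypergeometric average.

With $\eta$ as in A.4 and a small constant $c>0$, choose
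$$a(x)=ct^{-(s-1)/2}\eta\{\sqrt t(x/t-u)-1\},\qquad p_1(q)=1+\epsilon_0(q-\tfrac12),\qquad a_1(x)=a(x)A_{x,t}p_1.$$
Consider the signed measure
$$\nu=P(p_1,a)-P(p_1,0)-P(1,a_1)+P(1,0).\tag{21}$$
It vanishes at every $(x,t)$, and
$$(N+1)\,\nu(j,N)=\bar a_1(j)-\bar a(j)A_{j,N}p_1.$$
The right side is a polynomial in $j/N$ of degree at most $t+1$. As $N\to\infty$ with $t$ fixed, its coefficients converge to those of
$$\Delta=B_ta_1-p_1B_ta,\qquad\text{where}\quad B_ta(q)=\sum_xa(x)\binom txq^x(1-q)^{t-x}.$$

For polynomials $f$ of degree at most $t+1$, the quantity $A_{j,N}f$ is a polynomial in $j/N$ of the same degree. This defines a linear map that tends to the identity as $N\to\infty$. Hence there are polynomials $\Delta_N\to\Delta$ of degree at most $t+1$ with $(N+1)\nu(j,N)=A_{j,N}\Delta_N$. Summing over $j$ gives $\int\Delta_N=0$. Provided that $1+\Delta_N\in\mathcal P$, we therefore have
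$$\nu=P(1+\Delta_N,0)-P(1,0).\tag{22}$$

We now bound $\Delta$. Direct calculation gives
$$\Delta(q)=\epsilon_0\sum_xa(x)\Big(\frac{x+1}{t+2}-q\Big)\binom txq^x(1-q)^{t-x}=\frac{\epsilon_0}{t+2}\,\frac d{dq}\{q(1-q)B_ta(q)\}.$$
The $i$-th derivative of $B_ta$ is bounded by $t^i$ times the largest absolute $i$-th difference of $a$. It is thus $O(ct^{-(s-1)/2}t^{i/2})$. The last expression for $\Delta$ gives $\|\Delta^{(i)}\|_\infty\lesssim ct^{(i-s)/2}$ for $i\le s_0+1$, and so $\|\Delta\|_{C^s}\lesssim c$. Fix $c$ small enough that $a,a_1\le1$ and $\|\Delta\|_{C^s}\le\epsilon_0/2$. Then $1+\Delta_N\in\mathcal P$ for large $N$.

For large $t$, every $x$ in the support of $a$ satisfies $(x+1)/(t+2)-u\ge t^{-1/2}/4$. The central limit theorem gives $B_ta(u)\gtrsim t^{-(s-1)/2}$. The first expression for $\Delta$ therefore yields $\Delta(u)\gtrsim t^{-s/2}$.

Finally, $a$ is supported on $O(\sqrt t)$ values, so every law in (21) and (22) satisfies
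$$\mathbb E(1/T)\le1/N+Ct^{-(s+2)/2}.$$
Take $t=\lceil C'H^{2/(s+2)}\rceil$ with $C'$ large. For large $N$, all these laws come from $\mathcal M(H)$. The targets in (21) cancel, so (20) gives $|\int g\,d\nu|\le4r$. Equation (22) gives $|\int g\,d\nu-\Delta_N(u)|\le2r$. Letting $N\to\infty$, we conclude that
$$r\ge\Delta(u)/6\gtrsim H^{-s/(s+2)}.\qquad∎$$
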